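# Skewed File Popularity Can Increase the Minimum Average Load of Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching schemes for nonuniform demands are built to profit from a skewed file popularity. We ask whether skew always helps, in a shared-link network with $N$ files, $K$ users with caches of size $M$, and i.i.d. requests. For the optimized scheme of Jin, Cui, Liu and Caire it never hurts: the average load is Schur-concave in the popularity. For the information-theoretic optimum it can hurt. Let $\delta=1-M/N$. First, suppose that every file has popularity at least $8(\ln K)/K$ and that $1/K<\delta\le 1/(K-1)$. We show that the minimum average load over all schemes is exactly $\delta+\sigma\,(K\delta-1)/(K-1)$, where $\sigma$ is the probability that some file has exactly one requester. Over these distributions the load is strictly Schur-convex, so the uniform popularity is the unique best case. Next, for two files, we show that the uniform popularity is a worst case at every cache size if and only if $K\le4$. Finally, for any fixed positive popularity and $\delta=\nu/K$, with $\nu$ below an explicit bound, we determine the minimum average load up to $o(K^{-2})$ by a linear optimization problem with $N$ variables. In this regime skew can cost order $K^{-2}$.

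## I. Introduction

Caches at the users allow a server to satisfy many different requests with one coded transmission. Maddah-Ali and Niesen [2] demonstrated this for a server with $N$ files and $K$ users on a shared link. Under the uniform file popularity, Yu *et al.* found the minimum average load with uncoded placement [3], and showed that it is within a factor 2.00884 of the minimum over all placements [4].

A second line of work lets the popularity be arbitrary. The schemes in [5]–[7] group the files by popularity and come with approximation guarantees. Jin *et al.* [1] optimize a general uncoded placement for zero-padded XOR delivery. Converse bounds for uncoded placement are given in [8], [9], and the one in [8] is tight for two files. These works treat skew as a resource. In [1, Fig. 3], for instance, the optimized load falls as the Zipf exponent grows. Whether skew must help has been examined for classical cache replacement rules [17]. It does not seem to have been asked about the minimum average load over all coded caching schemes, the quantity defined in [1, eq. (1)].

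Bounds with a constant-factor gap cannot show that skew hurts by a small amount, and exact results for unrestricted placement are scarce. The average load is known for one user [5], for two users under the uniform popularity [4], and for two users and two files [10]. For large caches, Tian [11] found the worst-case load with two files, and [13] treats demands in which every file is requested. Tian also observed that demands with equally many distinct files can have different tradeoffs, and restricted demand types are studied further in [12]. For $K\ge3$ and a nonuniform popularity, we know of no earlier exact value of the minimum average load that lies above the cut-set bounds.

In this paper, we obtain such values and use them to show that skew can hurt. The contributions are as follows.

- We show that the optimized load of [1] is Schur-concave in the popularity, and that the uniform popularity is a worst case for uncoded placement with any delivery.
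- We find the exact minimum average load over all schemes, linear or not, when $M\ge N(K-2)/(K-1)$ and every popularity is at least $8(\ln K)/K$. If also $M<N(K-1)/K$, every increase of skew within this set of distributions strictly increases the load.
- For two files, we show that skew can hurt at some cache size if and only if $K\ge5$.
- For a fixed positive popularity and $M=N(1-\nu/K)$, we bound the $K^{-2}$ term of the minimum average load from below by a linear optimization problem. We attain the bound for all $\nu$ below an explicit value.

## II. Problem Setting

We use the model of [1] with $N,K\ge2$. The files $W_1,\dots,W_N$ are independent, and each consists of $F$ independent uniform symbols from an alphabet of size $q$. User $k$ caches a function $Z_k$ of the library, of at most $MF$ symbols. The users request files independently according to $\mathbf p=(p_1,\dots,p_N)$, labeled so that $p_1\ge\dots\ge p_N$. The uniform distribution is denoted by $\mathbf u$.

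For a demand $\mathbf d=(d_1,\dots,d_K)$, the server sends a function of the library of $R(\mathbf d)F$ symbols. Each user must recover its file without error. The users may be told $\mathbf d$, since the cost of doing so vanishes as $F$ grows.

Let $R^*(\mathbf p)$ be the infimum of $\mathbb E[R(\mathbf d)]$ over $q$, $F$ and all schemes, for the given $K,N,M$. Let $R^*_{\rm unc}(\mathbf p)$ be the infimum over schemes with uncoded placement. Let $\overline R^*(\mathbf p)$ be the value of [1, Problem 1], that is,
$$\overline R^*(\mathbf p)=\min_{\mathbf x}\ \mathbb E\Big[\sum_{\mathcal S\ne\emptyset}\max_{k\in\mathcal S}x_{d_k,\mathcal S\setminus\{k\}}\Big].$$
Here $x_{n,\mathcal S}\ge0$ is the fraction of file $n$ stored by exactly the users in $\mathcal S$. The constraints are $\sum_{\mathcal S}x_{n,\mathcal S}=1$ for each $n$ and $\sum_n\sum_{\mathcal S\ni k}x_{n,\mathcal S}\le M$ for each $k$.

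The *composition* of a demand is $\mathbf m=(m_1,\dots,m_N)$, where $m_n$ counts the requests for file $n$. File $n$ is a *singleton* if $m_n=1$. We write $z^+=\max\{z,0\}$ and
$$\delta\triangleq1-\frac MN,\qquad \sigma(\mathbf p)\triangleq\Pr[\text{some file is a singleton}].$$

A *skewing transfer* moves positive probability from one file to another that is at least as popular. A symmetric function of $\mathbf p$ is *Schur-concave* if no skewing transfer increases it. It is *strictly Schur-convex* if every skewing transfer strictly increases it. Concavity, respectively strict convexity, along all directions $\mathbf e_c-\mathbf e_{c'}$ is sufficient, where $\mathbf e_c$ is a unit vector.

## III. Coded Placement Schemes

In this section, we present two constructions and then relate them to earlier ones. Both exploit the fact that a file with many requesters interferes with few users.

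### A. Difference Placement

The first scheme works over $\mathbb F_3$ with $F=(K-1)^2$. Split $W_n$ into vectors $w_{n,1},\dots,w_{n,K-1}\in\mathbb F_3^{K-1}$, and put $w_{n,K}=0$. Let $\mathcal Q_n$ be the set of requesters of file $n$.

**Algorithm 1 (Difference Placement and Delivery).**

*Placement.* For every $n$, user $k$ stores a basis of the differences $w_{n,i}-w_{n,j}$ with $i,j\ne k$.

*Delivery.*

1. If $|\mathcal Q_n|\ge2$, let $V_n=\sum_{k\in\mathcal Q_n}\lambda_kw_{n,k}$, where the $\lambda_k$ are nonzero and sum to zero. Let $U_n\in\mathbb F_3^K$ be $V_n$ followed by the sum of its entries.
2. If $\mathcal Q_n=\{k\}$, fix a bijection $\varphi$ from the other users to $\{1,\dots,K-1\}$. For $j\ne k$, let entry $j$ of $U_n\in\mathbb F_3^K$ be coordinate $\varphi(j)$ of $w_{n,j}-w_{n,k}$. Let entry $k$ be zero.
3. Send $\sum_nV_n$ if there is no singleton, and $\sum_nU_n$ otherwise. Both sums run over the requested files.

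**Lemma 1 (Load of Algorithm 1).** Algorithm 1 is a valid scheme with $\delta=1/(K-1)$ and average load $\delta+\delta^2\sigma(\mathbf p)$.

*Proof:* See Appendix A.

### B. Polynomial Blocks

The second construction lets the server decide, after seeing the demand, which users receive a little interference and which receive none.

**Lemma 2 (Polynomial Block).** Let $0\le b\le a$ be integers and let $q>\max\{K,b\}$ be an odd prime. A block of $(a+1)(b+1)-\binom{b+1}2$ symbols of $\mathbb F_q$ has a linear placement in which each user stores $b+1$ fewer symbols than the block contains, with the following property.

For any disjoint user sets $\mathcal J_0,\mathcal J_1$ with $|\mathcal J_0|\le a-b$ and $|\mathcal J_1|\le b$, there are $b+1$ coded symbols, with a different one assigned to each user in $\mathcal J_1$, such that:

1. a user in $\mathcal J_0$ can compute all of them from its cache;
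2. a user in $\mathcal J_1$ can compute all of them except the one assigned to it;
3. every other user can recover the block from them and its cache.

*Proof:* See Appendix B.

### C. Relations with Existing Schemes

For $b=0$, Lemma 2 is an MDS-coded placement, and so is the placement in Algorithm 1. MDS-coded placement is used in [14], [15] to make the load depend only on the number of active users, and [15] announces a Reed–Muller extension. Here the relevant count is the number of users who do not request a given file. The symmetric coefficient matrix behind Lemma 2 is borrowed from product-matrix regenerating codes [16].

## IV. Average Load Minimization

In this section, we first treat uncoded placement, where skew behaves as expected. We then turn to the unrestricted optimum.

### A. Uncoded Placement

**Theorem 1 (Monotonicity w.r.t. Skew).** For all $K,N,M$:

1. $\overline R^*(\mathbf p)$ is concave and Schur-concave in $\mathbf p$;
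2. $R^*_{\rm unc}(\mathbf p)\le R^*_{\rm unc}(\mathbf u)$ for every $\mathbf p$.

*Proof:* See Appendix C.

Theorem 1 accounts for the trend of the optimized load in [1, Fig. 3]. Together with [4], it also limits the possible harm of skew, since $R^*(\mathbf p)\le R^*_{\rm unc}(\mathbf u)\le2.00884\,R^*(\mathbf u)$.

### B. Exact Minimum under Arbitrary Placement

Let $\mathcal P_K$ be the set of distributions in which every file has popularity at least $8(\ln K)/K$. Any fixed positive distribution belongs to $\mathcal P_K$ for all large $K$.

**Theorem 2 (Exact Minimum Average Load).** If $\mathbf p\in\mathcal P_K$ and $0\le\delta\le1/(K-1)$, then
$$R^*(\mathbf p)=\delta+\sigma(\mathbf p)\,\frac{(K\delta-1)^+}{K-1}.\tag{1}$$

*Proof:* See Appendix D.

Thus the popularity enters only through the chance of a singleton. Skew makes the unpopular files rarer, and this raises that chance.

**Corollary 1 (Reversed Monotonicity).** If $1/K<\delta\le1/(K-1)$, then $R^*$ is strictly Schur-convex on $\mathcal P_K$. In particular, $R^*(\mathbf p)>R^*(\mathbf u)$ for every nonuniform $\mathbf p\in\mathcal P_K$.

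*Proof:* See Appendix E.

The set $\mathcal P_K$ is empty for $K<68$, but the reversal begins much earlier.

**Theorem 3 (Two Files).** Let $N=2$.

1. If $K\le4$, then $R^*(\mathbf p)\le R^*(\mathbf u)$ for all $\mathbf p$ and $M$.
2. If $K\ge5$ and $1/K<\delta\le1/(K-1)$, then (1) holds in a neighborhood of $\mathbf u$, and $\mathbf u$ is a strict local minimum of $R^*$.

*Proof:* See Appendix F.

### C. Minimum Average Load with Many Users

For a fixed positive $\mathbf p$, the last term in (1) is exponentially small in $K$. The effect is larger at somewhat smaller caches. Let $\delta=\nu/K$ with $\nu>0$ fixed, and define
$$\alpha_{n,i}\triangleq\sum_{c\le i,\ c\ne n}p_c .$$

**Problem 1 (Interference Allocation).**
$$\Phi_{\mathbf p}(\nu)\triangleq\min_{\theta_1,\dots,\theta_N\ge0}\ \frac1N\sum_{i=1}^Ni\,\theta_i\qquad\text{s.t.}\quad\frac12\sum_{i=1}^N\alpha_{n,i}^2\,\theta_i\ge(1-p_n)\nu-1,\quad n=1,\dots,N.$$

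Problem 1 is linear and has $N$ variables. The variable $\theta_i$ measures interference that is received only by requesters of the $i$ most popular files. Clearly $\Phi_{\mathbf p}(\nu)>0$ if and only if $\nu>1/(1-p_N)$.

**Theorem 4 (Second-Order Term).** Fix $N$, $\nu>0$ and $\mathbf p$ with $p_N>0$, and let $\delta=\nu/K$. Then
$$\liminf_{K\to\infty}K^2\big(R^*(\mathbf p)-\delta\big)\ge\Phi_{\mathbf p}(\nu).$$
If moreover $\nu<1/(1-p_N-p_1/2)$, then
$$R^*(\mathbf p)=\frac\nu K+\frac{\Phi_{\mathbf p}(\nu)}{K^2}+o(K^{-2}).$$

*Proof:* See Appendix G.

Hence $1-M/N$ is achievable up to $o(K^{-2})$ exactly when $\nu\le1/(1-p_N)$. This range is widest under the uniform popularity. Applying the lower bound to $\mathbf p$ and the equality to $\mathbf p'$ gives the following comparison.

**Corollary 2 (Comparison of Two Popularities).** Let $\mathbf p,\mathbf p'$ be distributions on $N$ files with $0<p_N<p'_N$. If $\delta=\nu/K$ and $1/(1-p_N)<\nu\le1/(1-p'_N)$, then
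$$\liminf_{K\to\infty}K^2\big(R^*(\mathbf p)-R^*(\mathbf p')\big)\ge\Phi_{\mathbf p}(\nu)>0 .$$

In particular, of any two Zipf laws on the same library, the one with the larger exponent has the larger minimum load at suitable cache sizes, once $K$ is large. The order $K^{-2}$ is the largest possible in this regime, because the scheme of [2] achieves $\delta+O(K^{-2})$ for every demand.

## V. Converse Bound

In this section, we give the bound behind Theorems 2–4. For $M\ge2N/3$, every term in the genie-aided bound of [1] is at most $\delta$, so that bound cannot detect the effects above. We instead keep track of the load of each composition.

Fix any scheme, and measure entropy in files. Let $r(\mathbf m)$ be the mean of $R(\mathbf d)-\delta$ over the demands of composition $\mathbf m$. The average load is then $\delta+\mathbb E[r]$. Define
$$t_c\triangleq\frac1K\sum_{k=1}^KH(W_c\mid Z_k)-\delta,\qquad\tau\triangleq\max_ct_c .$$

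**Lemma 3 (Composition-Based Converse Bound).**

1. We have $\sum_ct_c\ge0$, and $r(\mathbf m)\ge t_c$ whenever $m_c>0$. Consequently $\tau\ge0$, every $t_c$ and every $r(\mathbf m)$ is at least $-(N-1)\tau$, and $r(\mathbf m)\ge\tau$ if all files are requested.
2. Fix a file $n$ and $L\le K$. For $1\le i<L$, let $\mathbf d^i$ be a demand of composition $\mathbf m^i$ with $d^i_i=n$ and $d^i_j\ne n$ for $i<j\le L$. Then
$$L\delta-1\le L\sum_{c\ne n}t_c+\sum_{1\le i<j\le L}\big(r(\mathbf m^i)-t_{d^i_j}\big).\tag{2}$$

*Proof:* See Appendix H.

For $N=2$, $L=K\ge3$ and a scheme symmetric in the files, (2) gives Tian's worst-case bound [11, Theorem 4.12]. Lemma 3 extends that bound to any $N$, to unequal treatment of the files, and to a separate load for each composition.

## VI. Numerical Results

The values in this section are evaluations of the formulas above.

For $N=2$, $K=5$ and $M=3/2$, formula (1) reads $R^*=\frac14+\frac5{16}p_1p_2(1-3p_1p_2)$. The sufficient conditions (6) in Appendix F hold for each entry of the following table.

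| $p_1$ | 0.50 | 0.52 | 0.54 |
|---|---|---|---|
| $R^*(\mathbf p)$ | 0.269531 | 0.269594 | 0.269779 |

For $N=2$, the equality in Theorem 4 covers $\nu<2/p_1$. On that range, Problem 1 has the value
$$\Phi_{\mathbf p}(\nu)=\frac{(p_1\nu-1)^+}{p_1^2}+\frac{(p_2\nu-1)^+}{p_2^2}.$$
The next table takes $\nu=2$, where the scheme of [2] has second-order coefficient 2.

| $p_1$ | 0.50 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|
| $\Phi_{\mathbf p}(2)$ | 0 | 0.556 | 0.889 | 0.988 |

For $N=3$ and $\nu=3/2$, the coefficient is $0$ under $\mathbf u$ and $12/25$ under $(\frac12,\frac13,\frac16)$.

## VII. Conclusion

Skew never hurts the optimized scheme of [1], but it can hurt an optimal scheme. We showed this by computing the minimum average load for large caches, exactly in one range and to second order in another. The increase is small in the ranges treated here.

Several questions remain open. We do not know the second-order term for $\nu$ beyond the bound in Theorem 4, or whether skew can hurt when $M<N$ stays fixed and $K$ is large. We also do not know the supremum of $R^*(\mathbf p)/R^*(\mathbf u)$ over all parameters, which lies in $(1,\,2.00884]$.

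## Appendix A: Proof of Lemma 1

Each user stores $K-2$ vectors of each file, so $\delta=1/(K-1)$. The coefficients $\lambda_k$ can be assembled from pairs $(1,-1)$ and triples $(1,1,1)$. Since $w_{n,K}=0$, user $k$ recovers $W_n$ as soon as it learns $w_{n,k}-w_{n,j}$ for one $j\ne k$.

Suppose $|\mathcal Q_n|\ge2$. Then $V_n=\sum_{i\in\mathcal Q_n}\lambda_i(w_{n,i}-w_{n,j})$ for every $j$. Take $j\ne k$. If $k\notin\mathcal Q_n$, user $k$ knows $V_n$ and $U_n$. If $k\in\mathcal Q_n$, it recovers $W_n$ from $V_n$, and hence from any $K-1$ entries of $U_n$.

Suppose $\mathcal Q_n=\{k\}$. A user $j\ne k$ knows every entry of $U_n$ except entry $j$. Fix $j_0\ne k$. For each $j\ne k$, entry $j$ and the cache of user $k$ give coordinate $\varphi(j)$ of $w_{n,j_0}-w_{n,k}$. So user $k$ recovers $W_n$ from the entries other than $k$.

If there is no singleton, each user cancels the unwanted $V_n$ and decodes. Otherwise user $k$ discards entry $k$, cancels the unwanted files in the remaining entries, and decodes. The loads are $(K-1)/F=\delta$ and $K/F=\delta+\delta^2$, respectively. ∎

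## Appendix B: Proof of Lemma 2

Give the users distinct nonzero points $\xi_k\in\mathbb F_q$. Let $\mathcal C$ be the space of polynomials $f(x,y)$ with $\deg_xf\le a$ and $\deg_yf\le b$ whose quotient on division by $x^{a-b}$ is symmetric in $x$ and $y$. Symmetry imposes $\binom{b+1}2$ independent conditions, so $\dim\mathcal C$ equals the block size.

Regard the block as a linear functional $w$ on $\mathcal C$. User $k$ stores the restriction of $w$ to
$$\mathcal C_k=\{f\in\mathcal C: f(\xi_k,y)=0\}.$$

Given $\mathcal J_0$ and $\mathcal J_1$, put
$$P_0(x)=x^{a-b-|\mathcal J_0|}\prod_{j\in\mathcal J_0}(x-\xi_j),\qquad P_1(x)=\prod_{j\in\mathcal J_1}(x-\xi_j).$$
For $\deg g\le b$, let $Tg$ be the quotient of $P_0g$ by $x^{a-b}$. The linear map $T$ preserves degrees and is therefore invertible. Define
$$f_g(x,y)=P_0(x)\big[g(x)(TP_1)(y)+P_1(x)(Tg)(y)\big].$$
Its quotient by $x^{a-b}$ is $(Tg)(x)(TP_1)(y)+(TP_1)(x)(Tg)(y)$, so $f_g\in\mathcal C$.

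Let $g_0,\dots,g_b$ be the Lagrange basis for $b+1$ distinct points that include $\xi_j$ for all $j\in\mathcal J_1$. The coded symbols are the $w(f_{g_l})$. User $j\in\mathcal J_1$ is assigned the one with $g_l(\xi_j)\ne0$.

If $j\in\mathcal J_0$, every $f_g$ lies in $\mathcal C_j$. If $j\in\mathcal J_1$, then $f_g\in\mathcal C_j$ whenever $g(\xi_j)=0$. This proves properties 1 and 2.

For any other user $k$, both $P_0(\xi_k)$ and $P_1(\xi_k)$ are nonzero, and
$$f_g(\xi_k,\cdot)=P_0(\xi_k)\,T\big(g(\xi_k)P_1+P_1(\xi_k)g\big).$$
If this vanishes, then $g(\xi_k)P_1+P_1(\xi_k)g=0$. Evaluating at $\xi_k$ gives $2g(\xi_k)P_1(\xi_k)=0$, so $g(\xi_k)=0$ and then $g=0$. Thus $g\mapsto f_g(\xi_k,\cdot)$ is a bijection of the polynomials of degree at most $b$. It follows that $\mathcal C=\mathcal C_k\oplus\{f_g:\deg g\le b\}$, which proves property 3.

Taking $\mathcal J_0=\mathcal J_1=\emptyset$ shows that every $\mathcal C_k$ has codimension $b+1$, which gives the stated cache size. ∎

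## Appendix C: Proof of Theorem 1

*Part 1.* The objective and the feasible set are convex and invariant under relabeling of the users. By averaging, we may take $x_{n,\mathcal S}=y_{n,|\mathcal S|}$, as in [1, Theorem 1]. The objective becomes
$$\sum_{s=1}^K\binom Ks\int_0^1\Big[1-\Big(\sum_{n:\ y_{n,s-1}\le z}p_n\Big)^s\Big]dz,$$
which is concave in $\mathbf p$. The feasible set does not depend on $\mathbf p$, so the minimum is concave. It is also symmetric, and hence Schur-concave.

*Part 2.* Let $f$ be any function of the composition, and let $\mathbf m'$ be the composition of $K-2$ independent requests. Differentiating the product measure twice shows that the second derivative of $\mathbb E[f(\mathbf m)]$ along $\mathbf e_c-\mathbf e_{c'}$ is
$$K(K-1)\,\mathbb E\big[f(\mathbf m'+2\mathbf e_c)+f(\mathbf m'+2\mathbf e_{c'})-2f(\mathbf m'+\mathbf e_c+\mathbf e_{c'})\big].\tag{3}$$

By [3, Theorem 1], $R^*_{\rm unc}(\mathbf u)$ is attained by memory sharing among schemes with loads $\big[\binom K{s+1}-\binom{K-e}{s+1}\big]/\binom Ks$, where $e$ is the number of distinct requests and $0\le s\le K$. Let $f$ be the resulting load. It is nondecreasing in $e$, so (3) is nonpositive. The average load of this scheme is therefore Schur-concave, and it is largest at $\mathbf u$. ∎

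## Appendix D: Proof of Theorem 2

The scheme of [2] has load $\delta$ at $\delta=0$ and at $\delta=1/K$. Memory sharing with Algorithm 1 achieves the right side of (1) for every $\mathbf p$. It remains to prove the converse. Write $\Delta=(K\delta-1)/(K-1)$.

*Probability estimates.* Since $p_N\le1/N\le1/2$, the hypothesis gives $K\ge68$ and $N\le K$. It also gives $(1-p_N)^K\le K^{-8}$. Let $s_n=\Pr[m_n=1]$. Then
$$\sigma\le\sum_ns_n\le K(1-p_N)^{K-1}\le2K^{-7},\qquad\Pr[\text{some }m_n=0]\le K^{-7}.$$
Let $\mathcal A$ be the event that there is a singleton, and $\mathcal G$ the event that all $m_n\ge2$. Then $\Pr[\mathcal G]\ge1-3K^{-7}\ge1/2$.

Put $\ell=\lfloor2\ln K\rfloor$, so that $Kp_N\ge4\ell$. For $2\le j\le\ell$, let
$$\mathcal E_{n,j}=\{m_n=j,\text{ and }m_c>\ell\text{ for all }c\ne n\}.$$
These events are disjoint subsets of $\mathcal G$. For $j<\ell$,
$$\frac{\Pr[m_n=j+1]}{\Pr[m_n=j]}=\frac{(K-j)p_n}{(j+1)(1-p_n)}\ge\frac{Kp_n}{j+1}\ge4.$$
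Given $m_n=j\le\ell$, each other $m_c$ is binomial with mean $\mu\ge Kp_N$. The Chernoff bound shows that $m_c\le\ell$ has conditional probability at most $e^{-9\mu/32}\le K^{-9/4}$. A union bound gives $\Pr[\mathcal E_{n,j}]\ge4^{j-1}s_n/2$. Since $\ell-2\ge\ln K$,
$$\Pr[\mathcal E_{n,j}]\ge2s_n\quad(2\le j\le\ell),\qquad\Pr[\mathcal E_{n,\ell}]\ge2Ks_n.\tag{4}$$

*Lower bound.* By Lemma 3, $r\ge\tau\ge0$ on $\mathcal G$ and $r\ge-K\tau$ everywhere. Hence $\mathbb E[r]\ge\tau(\frac12-3K^{-6})\ge0$. This settles the case $\delta\le1/K$.

Now let $\mathbf m$ have $m_n=1$. Apply (2) with $L=K$, $\mathbf m^1=\mathbf m$, and any $\mathbf m^i\in\mathcal E_{n,\min\{i,\ell\}}$ for $2\le i<K$. Suitable demands exist because $1\le m^i_n\le i$. The terms involving the $t_c$ total at most $\big(K+\binom K2\big)(N-1)\tau\le K^2(K-1)\tau$. The coefficient of $r(\mathbf m^i)$ is $K-i$, and $r(\mathbf m^i)\ge0$ for $i\ge2$. Dividing by $K-1$ and averaging over the $\mathbf m^i$ gives
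$$r(\mathbf m)\ge\Delta-K^2\tau-\sum_{i=2}^{K-1}\mathbb E\big[r\mid\mathcal E_{n,\min\{i,\ell\}}\big].$$

Assign each composition in $\mathcal A$ to one of its singletons. Those assigned to $n$ have total probability at most $s_n$. Summing and using (4),
$$\mathbb E[r\mathbf 1_{\mathcal A}]\ge\sigma(\Delta-K^2\tau)-\tfrac12\mathbb E[r\mathbf 1_{\mathcal G}].$$
Outside $\mathcal A\cup\mathcal G$, some file is not requested. Therefore
$$\mathbb E[r]\ge\sigma\Delta+\tau\big(\tfrac14-2K^{-5}-K^{-6}\big)\ge\sigma\Delta.\qquad∎$$

## Appendix E: Proof of Corollary 1

The set $\mathcal P_K$ is convex and symmetric. By Theorem 2, it suffices to show that (3) is positive on $\mathcal P_K$ when $f$ is the indicator that a singleton exists.

Let $\mathcal O$ be the event that no file other than $c,c'$ is a singleton in $\mathbf m'$. Outside $\mathcal O$, the bracket in (3) is zero. On $\mathcal O$, it is at least
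$$\sum_{n\in\{c,c'\}}\big(\mathbf 1[m'_n=1]-2\cdot\mathbf 1[m'_n=0]\big).$$
For $n\in\{c,c'\}$,
$$\Pr[m'_n=1]=\frac{(K-2)p_n}{1-p_n}\Pr[m'_n=0]>4\Pr[m'_n=0].$$
Given $m'_n=1$, the other $K-3$ requests are i.i.d. over the other files, each of which has probability at least $p_N$. Hence
$$\Pr[\mathcal O\mid m'_n=1]\ge1-K(1-p_N)^{K-4}\ge1-16K^{-7}\ge\tfrac12,$$
and (3) is positive.

Finally, any nonuniform $\mathbf p\in\mathcal P_K$ is reached from $\mathbf u$ by skewing transfers within $\mathcal P_K$: move mass from the files with $p_n<1/N$ to those with $p_n>1/N$. ∎

## Appendix F: Proof of Theorem 3

### Proof of Part 1

Take any scheme, and concatenate its copies under all relabelings of users and files, as in [11, Proposition 3.1]. The average load under $\mathbf u$ is unchanged. The load of a demand now depends only on $j=\min\{m_1,m_2\}$. Call it $\rho_j$, and let $\rho=\min_j\rho_j$. Further repetition makes $F$ arbitrarily large.

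We claim that a unanimous demand for file $c$ can be served with load $\rho+o(1)$. Each user requests $c$ in some demand of load $\rho$, so its cache leaves at most $q^{\rho F}$ candidates for $W_c$. Map the file values at random to $2Kq^{\rho F}$ labels. With probability at least $1/2$, the label of the true $W_c$ differs from that of every other candidate of every user. There are $2q^{2F}$ choices of the library and of $c$. By a union bound, some fixed family of $O(F)$ maps contains a good map for each choice. The server sends the index of that map and the label, using $\rho F+O(\log F)$ symbols.

The modified scheme has average load
$$\rho+\sum_{j\ge1}\Pr[\min\{m_1,m_2\}=j]\,(\rho_j-\rho)+o(1).$$
Under $\mathbf u$, this exceeds the original average by at most $o(1)$. With $z=p_1p_2\le1/4$, the probabilities are $2z$ for $K=2$, $3z$ for $K=3$, and $4z(1-2z)$ and $6z^2$ for $K=4$. Each is largest at $z=1/4$. Hence $R^*(\mathbf p)\le R^*(\mathbf u)$.

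### Proof of Part 2

Achievability was shown in Appendix D, and $\Delta$ is as defined there. Let $\pi_j=\Pr[m_2=j]$, and let $r_j$ be the corresponding value of $r$. Then $\sigma=\pi_1+\pi_{K-1}$.

Apply (2) with $L=K$, $m^1_n=1$ and $m^i_n=2$ for $i\ge2$. With $\kappa=\frac{K(K-3)}{2(K-1)}$, the choices $n=2$ and $n=1$ give
$$r_1+\tfrac{K-2}2r_2\ge\Delta+\kappa t_1,\qquad r_{K-1}+\tfrac{K-2}2r_{K-2}\ge\Delta+\kappa t_2.\tag{5}$$
Put $\gamma_1=\pi_0+\kappa\pi_1$, $\gamma_2=\pi_K+\kappa\pi_{K-1}$ and $\omega=1-\pi_0-\pi_K-K\sigma/2$. Suppose that
$$\pi_2\ge\tfrac{K-2}2\pi_1,\qquad\pi_{K-2}\ge\tfrac{K-2}2\pi_{K-1},\qquad\omega\ge|\gamma_1-\gamma_2|.\tag{6}$$

Weight the two inequalities in (5) by $\pi_1$ and $\pi_{K-1}$. Since $2\ne K-2$, the weights left over on $r_2,\dots,r_{K-2}$ in $\mathbb E[r]$ are nonnegative, and they sum to $\omega$. Each of these $r_j$ is at least $\tau$, while $r_0\ge t_1$ and $r_K\ge t_2$. Using $t_1+t_2\ge0$ and $t_1,t_2\ge-\tau$, we get
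$$\mathbb E[r]\ge\sigma\Delta+\gamma_1t_1+\gamma_2t_2+\omega\tau\ge\sigma\Delta+(\omega-|\gamma_1-\gamma_2|)\tau\ge\sigma\Delta.$$
So (6) implies (1).

At $\mathbf u$ we have $\pi_2/\pi_1=\pi_{K-2}/\pi_{K-1}=(K-1)/2$ and $\gamma_1=\gamma_2$. Also $\omega=1-(K^2+2)/2^K$, which is positive for $K\ge5$. By continuity, (6) holds near $\mathbf u$.

Finally, $\sigma=K\big(g(p_1)+g(1-p_1)\big)$ with $g(z)=z(1-z)^{K-1}$, and $g''(\frac12)=(K-1)2^{3-K}(\frac K2-2)>0$. Thus $\mathbf u$ is a strict local minimum. ∎

## Appendix G: Proof of Theorem 4

Call $\mathbf m$ *typical* if $|m_c-Kp_c|\le K^{2/3}$ for all $c$. By Hoeffding's inequality, the atypical compositions have probability at most $2Ne^{-2K^{1/3}}=o(K^{-2})$. For large $K$, every file is requested in a typical composition.

### Proof of the Lower Bound

For a given scheme, let $\mathbf m^*$ minimize $r$ over the typical compositions, and put $r^*=r(\mathbf m^*)$. By Lemma 3, $r^*\ge\tau\ge0$ and $r\ge-(N-1)r^*$ everywhere. Hence $\mathbb E[r]\ge(1-o(1))r^*\ge0$.

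Let $\Lambda$ be the lower limit in the theorem, which we may assume finite. Choose a sequence of values of $K$ and schemes with $K^2\mathbb E[r]\to\Lambda$. Then $r^*$ and all the $t_c$ are $O(K^{-2})$. Along a subsequence, the limits $\eta_c=\lim K^2(r^*-t_c)\ge0$ exist. Since $\sum_ct_c\ge0$,
$$\sum_c\eta_c\le N\Lambda.\tag{7}$$

Call $\mathbf z$ *admissible* if $0\le z_c\le p_c$ for all $c$ and $z_n=0$ for some $n$. We claim that every admissible $\mathbf z$ satisfies
$$\nu\sum_cz_c-1\le Q_{\boldsymbol\eta}(\mathbf z),\tag{8}$$
where
$$Q_{\boldsymbol\eta}(\mathbf z)\triangleq\frac12\sum_{c,c'}z_cz_{c'}\min\{\eta_c,\eta_{c'}\}=\frac12\int_0^\infty\Big(\sum_{c:\ \eta_c>s}z_c\Big)^2ds.$$

By continuity, assume $z_c<p_c$ for all $c$. List each file $c$ exactly $\lfloor z_cK\rfloor$ times, as $c_1,\dots,c_{L-1}$, in nondecreasing order of $\eta_c$. In $\mathbf d^i$, let user $i$ request $n$, and let users $i+1,\dots,L$ request $c_1,\dots,c_{L-i}$. For large $K$, the remaining requests can be chosen so that the composition is $\mathbf m^*$. The right side of (2) is then
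$$\frac1{K^2}\sum_{l=1}^{L-1}(L-l)\eta_{c_l}+o(1)=\frac1{K^2}\sum_{l\le l'}\min\{\eta_{c_l},\eta_{c_{l'}}\}+o(1)=Q_{\boldsymbol\eta}(\mathbf z)+o(1).$$
The left side of (2) tends to that of (8), which proves the claim.

Next we sort $\boldsymbol\eta$. Suppose that $c<c'$ and $\eta_c<\eta_{c'}$, and let $\boldsymbol\eta'$ have these two entries exchanged. Take any admissible $\mathbf z$.

- If $z_c\ge z_{c'}$, the integral formula gives $Q_{\boldsymbol\eta'}(\mathbf z)\ge Q_{\boldsymbol\eta}(\mathbf z)$.
- If $z_c<z_{c'}$, exchange these two entries to get $\mathbf z'$. It is admissible because $p_c\ge p_{c'}$. It has the same sum as $\mathbf z$, and $Q_{\boldsymbol\eta'}(\mathbf z)=Q_{\boldsymbol\eta}(\mathbf z')$.

So the exchange preserves (7) and (8), and we may assume $\eta_1\ge\dots\ge\eta_N$.

Set $\theta_i=\eta_i-\eta_{i+1}$, with $\eta_{N+1}=0$. Applying (8) to $\mathbf p$ with entry $n$ replaced by zero gives constraint $n$ of Problem 1. Since $\sum_ii\theta_i=\sum_c\eta_c$, (7) yields $\Lambda\ge\Phi_{\mathbf p}(\nu)$.

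### Proof of Achievability

*Parameters.* Take an optimal solution of Problem 1, and increase $\theta_N$ by an arbitrary $\epsilon>0$. Then
$$\tfrac12\sum_i\alpha_{n,i}^2\theta_i>\zeta_n\triangleq\big((1-p_n)\nu-1\big)^+\quad\text{for all }n.$$

Let $\beta_n$ be the least positive $\alpha_{n,i}$. It equals $p_1$ if $n\ne1$ and $p_2$ if $n=1$. In both cases $p_n+\beta_n/2\ge p_N+p_1/2$, so the hypothesis on $\nu$ gives $2\zeta_n/\beta_n<\nu$.

Choose $\rho_n\in(0,1]$ so that $\frac{\rho_n}2\sum_i\alpha_{n,i}^2\theta_i$ exceeds $\zeta_n$ by a sufficiently small amount. Since $\alpha_{n,i}\le\alpha_{n,i}^2/\beta_n$, we obtain
$$\rho_n\sum_i\alpha_{n,i}\theta_i<\nu,\qquad(1-p_n)\nu-\frac{\rho_n}2\sum_i\alpha_{n,i}^2\theta_i<1.\tag{9}$$

Let $F=K^3$, and let $q$ be a sufficiently large prime. Define
$$\kappa_i=\lceil\theta_iK\rceil,\qquad E_n=\sum_{i\ge n}\kappa_i,\qquad B=\Big\lceil\nu K^2+\frac1N\sum_nE_n\Big\rceil,\qquad D_n=B-E_n.$$
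For $0\le i\le N$, let $b_{n,i}=\sum_{c\le i,\,c\ne n}\lceil Kp_c+K^{2/3}\rceil$, and let $a_n=b_{n,N}$.

*Placement.* A *layer-$i$ block* of file $n$ is a block of Lemma 2 with parameters $(a_n,b_{n,i})$. For $i\ge1$, file $n$ contains $\kappa_{n,i}=\lfloor\rho_n\kappa_i\rfloor$ such blocks. Its number of layer-0 blocks is
$$D_n-\sum_{i\ge1}\kappa_{n,i}(b_{n,i}+1)=K^2\Big(\nu-\rho_n\sum_i\alpha_{n,i}\theta_i+o(1)\Big).$$
The total size of its blocks is
$$(a_n+1)D_n-\sum_{i\ge1}\kappa_{n,i}\binom{b_{n,i}+1}2=K^3\Big((1-p_n)\nu-\frac{\rho_n}2\sum_i\alpha_{n,i}^2\theta_i+o(1)\Big).$$
By (9), for large $K$ the first quantity is nonnegative and the second is at most $F$. Every user stores the rest of the file in full. Each user thus stores $F-D_n$ symbols of file $n$. The cache constraint holds because $\sum_nD_n\ge N\nu K^2=N\delta F$.

*Delivery.* For an atypical demand, send the whole library. For a typical demand, apply Lemma 2 to every block. For a layer-$i$ block of file $n$, let $\mathcal J_1$ be the requesters of the files $c\le i$ with $c\ne n$, and let $\mathcal J_0$ be the requesters of the files $c>i$ with $c\ne n$. Typicality gives the required bounds on their sizes. File $n$ produces $D_n$ coded symbols in total.

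Attach a direction in $\mathbb F_q^B$ to each coded symbol. The directions come from a Vandermonde family in which any $B$ distinct members are independent. The symbol assigned to user $j$ in the $s$-th layer-$i$ block of a file gets the direction $\mathbf v_{i,s,j}$, which is the same for all files. Distinct triples $(i,s,j)$ get distinct directions, and every unassigned symbol gets a direction of its own. The server multiplies each symbol by its direction and sends the sum.

*Decoding.* Let user $k$ request file $n$. It can cancel every symbol of the other files except those assigned to it. These occur only in layers $i\ge n$, so they occupy at most $E_n$ directions, all of the form $\mathbf v_{i,s,k}$. The $D_n$ symbols of file $n$ have distinct directions, and none has this form. Since $D_n+E_n=B$, user $k$ can solve for them. It then recovers $W_n$ by Lemma 2.

Because $\sum_nE_n=\sum_ii\kappa_i$, the average load is
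$$\frac BF+o(K^{-2})=\frac\nu K+\frac{\Phi_{\mathbf p}(\nu)+\epsilon+o(1)}{K^2}.$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

## Appendix H: Proof of Lemma 3

*Part 1.* For each $k$,
$$\sum_cH(W_c\mid Z_k)\ge H(W_1,\dots,W_N\mid Z_k)\ge N-M=N\delta .$$
If $d_k=c$, decodability gives $R(\mathbf d)\ge H(W_c\mid Z_k)$. Averaging both inequalities over all relabelings of the users proves the first two claims. The others follow directly.

*Part 2.* Let $h$ denote entropy conditioned additionally on all files other than $W_n$. Let $Y_i$ be the message for $\mathbf d^i$, and put $Y_L=W_n$. Given the other files, every $Y_j$ is a function of $W_n$. Also, $W_n$ is a function of $(Y_j,Z_j)$. Hence
$$\begin{aligned}1=\sum_{j=1}^Lh(Y_j\mid Y_1,\dots,Y_{j-1})&\ge\sum_{j=1}^Lh(W_n\mid Z_j,Y_1,\dots,Y_{j-1})\\&\ge\sum_{j=1}^Lh(W_n\mid Z_j)-\sum_{i<j}h(Y_i\mid Z_j).\end{aligned}\tag{10}$$

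The chain rule and subadditivity give
$$h(W_n\mid Z_j)\ge N\delta-\sum_{c\ne n}H(W_c\mid Z_j).$$
For $i<j$, let $c=d^i_j\ne n$. Since $W_c$ is a function of $(Y_i,Z_j)$,
$$h(Y_i\mid Z_j)\le H(Y_i\mid Z_j,W_c)=H(Y_i\mid Z_j)-H(W_c\mid Z_j)\le R(\mathbf d^i)-H(W_c\mid Z_j).$$

Insert both bounds into (10), and average over all relabelings of the users. Then $H(W_c\mid Z_j)$ becomes $\delta+t_c$, and $R(\mathbf d^i)$ becomes $\delta+r(\mathbf m^i)$. The result is (2). ∎
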